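\documentclass[11pt]{article}
\title{Quenched Limit Theorems for the Energy of a Planar Directed Polymer with Gaussian Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage[margin=1.25in]{geometry}
\usepackage{amsfonts,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\maketitle

\begin{abstract}
We prove a central limit theorem, with a polynomial rate, and a local limit theorem for the sum of the weights along a directed polymer, conditioned on the weights and centered at its conditional mean. Both hold in probability at every inverse temperature $\beta>0$ in dimension $1+1$, where the path is localized by the weights that it sums. We also prove that the free energy is twice continuously differentiable on $(0,\infty)$. Its second derivative is positive and is the limiting variance. The polymer has Gaussian steps and fixed endpoints. Its weights are either a short-range stationary Gaussian field, or i.i.d.\ variables with a regular, strongly log-concave density placed on randomly shifted copies of $\Z$. The proofs combine concentration of measure with path switching.
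\end{abstract}

\section{Introduction and Statement of Results}

\quad This paper proves quenched limit theorems for a sum of random weights in which the weights themselves decide which summands are taken. We fix an environment $X$, draw a directed path $\sigma$, and study the sum $H(\sigma)$ of the weights on the path, called its energy. The path is drawn from a Gibbs measure, which favors it by the factor $e^{\beta H(\sigma)}$.

The case $\beta=0$ is the subject of \textbf{[12]}, where Gromoll, Meckes and Petrov show that the energy of a uniform up-right path is asymptotically normal for almost every environment. Grzybowski \textbf{[13]} extends this to other weights and other random subsets. Their method needs $\sigma$ to be independent of the weights, and it needs two samples of $\sigma$ to share a vanishing fraction of their sites. For planar lattice polymers both conditions fail as soon as $\beta>0$: the disorder is strong \textbf{[4]}, \textbf{[6]}, and two samples share a positive fraction of their sites \textbf{[16]}.

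For $\beta>0$, quenched limit theorems for the energy are available in situations where the overlap remains small, namely polymers in three or more space dimensions at high temperature (Section 6 of \textbf{[7]}) and mean-field combinatorial models \textbf{[8]}. For polymers in strong disorder, the best result we know of is a law of large numbers at those $\beta$ where the free energy is differentiable (Lemma 4.2 of \textbf{[16]}). Differentiability itself is part of Conjecture 6.1 of \textbf{[5]}. There is a quenched central limit theorem for the localized phase of pinning models, where correlations decay exponentially; see \textbf{[10]}. For directed polymers, rare large excitations are predicted to make averaged correlations decay only as a power \textbf{[9]}. The central limit theorem of \textbf{[14]} concerns a different question, the fluctuation of the overlap from one environment to another.

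We treat every $\beta>0$ in the following two settings.

\begin{definition}
An \textbf{environment} $X$ is a sequence of i.i.d.\ rows. Row $i$ consists of a set of sites $\Gamma_i\subset\R$, a measure $\lambda_i$ on $\Gamma_i$, and weights $X_i(x)$, $x\in\Gamma_i$, of one of two kinds.
\begin{enumerate}
\item[(A)] $\Gamma_i=U_i+\Z$ with $U_i$ uniform on $[0,1)$, and $\lambda_i$ is counting measure. The weights $X_i(U_i+k)$, $k\in\Z$, are i.i.d.\ and independent of $U_i$. Their density is $e^{-V}$, where $V\in C^2(\R)$ and $0<\inf V''\le\sup V''<\infty$.
\item[(B)] $\Gamma_i=\R$ and $\lambda_i$ is Lebesgue measure. $X_i$ is a centered stationary Gaussian process with continuous paths. Its covariance function $R$ is integrable, with $R(0)=1$ and $\int R>0$.
\end{enumerate}
\end{definition}

A path has $\sigma_0=\sigma_N=0$ and takes one site $\sigma_i\in\Gamma_i$ from each row $0<i<N$. Fix $\kappa>0$ and set
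\[
H(\sigma)=\sum_{i=1}^{N-1}X_i(\sigma_i),\qquad Q(\sigma)=\frac{\kappa}{2}\sum_{i=1}^N(\sigma_i-\sigma_{i-1})^2.
\]
The polymer measure is the probability measure
\[
\mu_{N,\beta}(d\sigma)=\frac{1}{Z_N(\beta)}e^{\beta H(\sigma)-Q(\sigma)}\prod_{i=1}^{N-1}\lambda_i(d\sigma_i).
\]
Setting (B) is the Gaussian random walk in a Gaussian potential; see \textbf{[3]} and \textbf{[18]}. Setting (A) keeps the discrete i.i.d.\ summands of \textbf{[12]} and \textbf{[13]}. We write $\la\cdot\ra$ and $\Var_\mu$ for the mean and variance under $\mu_{N,\beta}$, $\E_X$ for expectation over the environment, and $d_W$ for the $1$-Wasserstein distance. Our main result is the following.

\begin{theorem}
In either setting, for each $\beta>0$ there is a deterministic $v(\beta)\in(0,\infty)$ with the following property. If $\mu_X$ is the distribution of $(H-\la H\ra)/\sqrt N$ under $\mu_{N,\beta}$, then
\[
\E_X\,d_W\big(\mu_X,\mathcal N(0,v(\beta))\big)\le CN^{-c}.
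\]
The constants $C,c>0$ can be chosen uniformly for $\beta$ in a compact subset of $(0,\infty)$.
\end{theorem}

In the terminology of \textbf{[13]}, it follows that $\mu_X\xrightarrow{WIP}\mathcal N(0,v(\beta))$. The next result identifies the variance and locates the random centering. It shows that the specific heat $\beta^2v(\beta)$ exists and is continuous, so that there is no phase transition of first or second order at any $\beta>0$.

\begin{theorem}
In either setting, the free energy $p(\beta)=\lim_N N^{-1}\E_X\log Z_N(\beta)$ is twice differentiable on $(0,\infty)$, and $p''=v$ is positive and locally H\"older continuous. With constants as in Theorem 1.2, for $N\ge2$,
\[
\E_X\big|N^{-1}\Var_\mu H-p''(\beta)\big|\le CN^{-c},\qquad \E_X\big|\la H\ra-Np'(\beta)\big|\le C\sqrt N\log N.
\]
\end{theorem}

The normal approximation remains valid on intervals of fixed length. Let $\gamma_\beta$ be the density of $\mathcal N(0,p''(\beta))$.

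\begin{theorem}
In either setting, for all $\beta>0$ and $a>0$,
\[
\E_X\sup_{y\in\R}\bigg|\sqrt N\,\mu_{N,\beta}\big(H\in[y,y+a)\big)-a\gamma_\beta\bigg(\frac{y-\la H\ra}{\sqrt N}\bigg)\bigg|\to0,\text{ as }N\to\infty.
\]
\end{theorem}

This has a consequence for the original problem, in which the path is drawn from $\mu_{N,0}$ without regard to the weights. It gives a quenched form of the Bahadur-Rao theorem \textbf{[2]}. That is, it determines exponentially small tail probabilities up to a factor $1+o(1)$ at levels $y=\la H\ra+O(\sqrt N)$.

\begin{corollary}
In either setting, for all $\beta>0$, with $\la H\ra$ computed at $\beta$,
\[
\E_X\sup_{y\in\R}\bigg|\sqrt N\,\frac{Z_N(0)e^{\beta y}}{Z_N(\beta)}\,\mu_{N,0}(H\ge y)-\frac1\beta\gamma_\beta\bigg(\frac{y-\la H\ra}{\sqrt N}\bigg)\bigg|\to0,\text{ as }N\to\infty.
\]
\end{corollary}

The proofs use the quadratic form of $Q$ and the invariance of each row under all real translations. They do not cover nearest-neighbor up-right paths. We also do not prove almost sure convergence along the full sequence, or a limit law for $\la H\ra$ itself.

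The plan is to condition on the path at a sparse set of times, which makes $H$ a sum of independent terms. The difficulty is to show that this conditioning removes only $o(N)$ of the variance. We first prove a concentration inequality for the environment seen from the path, by Maurey's argument \textbf{[17]}. With it we compare a short piece of a long polymer to a short polymer, and deduce that two samples stay close. Close samples can exchange their futures at almost no cost, in the manner of Karlin and McGregor \textbf{[15]}, and this gives the required decorrelation. Other borrowed ideas are credited where they are used.

\section{Concentration and Convergence}

\quad Throughout, $\beta$ lies in a fixed compact interval $J\subset(0,\infty)$. The constants $C,c>0$ depend only on $J$, $\kappa$ and the law of a row, and may change from line to line. Lemmas 2.2 and 2.3 hold for all $N\ge2$. After them we assume that $N$ is large, which suffices for the theorems.

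We write $\PP$, or $\PP_N$, for the joint law of the environment and the sampled paths, with expectation $\E$ and norms $\|\cdot\|_q$. An event is \emph{negligible} if for every $A$ its probability is $O(N^{-A})$, uniformly in $\beta\in J$ and in the other parameters present. Put $\dot\sigma_i=\sigma_i-\sigma_{i-1}$ and $\ddot\sigma_i=\sigma_{i+1}-2\sigma_i+\sigma_{i-1}$.

\subsection{General Concentration}

\quad Our starting point is the Pr\'ekopa-Leindler inequality.

\begin{theorem}
If $f_1,f_2,f_3\ge0$ are measurable on $\R^n$ and $f_1(x)f_2(y)\le f_3(\frac{x+y}2)^2$ for all $x,y$, then $\int f_1\int f_2\le(\int f_3)^2$.
\end{theorem}

For integers $r<t$ let $H_{r,t}=\sum_{r<i<t}X_i(\sigma_i)$. For any real $x,y$ let $Z_{r,t}(x,y)$ and $\mu_{r,t}^{x,y}$ be the partition function and polymer measure of paths with $\sigma_r=x$, $\sigma_t=y$ and energy $H_{r,t}$. They depend only on the rows strictly between $r$ and $t$. The polymer has the Markov property: given $X$ and the path at some times, the pieces in between are independent and have these laws.

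Let $\Gamma=\Z$ in setting (A) and $\Gamma=\R$ in setting (B). Integrals over $\Gamma$ use counting and Lebesgue measure respectively. The environment seen from the path is
\[
Y_i(x)=X_i(\sigma_i+x),\qquad x\in\Gamma,
\]
and the \emph{data} of the block $[r,t]$ is $D_{r,t}=(Y_i,\ddot\sigma_i)_{r<i<t}$. The law of a row is invariant under translations and reflection. Translating row $i$ by an affine function of $i$ gives, with $n=t-r$,
\begin{align*}
\E_X\log Z_{r,t}(x,y)&=\E_X\log Z_n-\frac{\kappa(y-x)^2}{2n},\tag{2.1}\\
\E_X\mu_{r,t}^{x,y}(D_{r,t}\in A)&=\PP_n(D_{0,n}\in A).\tag{2.2}
\end{align*}

Given $X$ and the rest of the path, $\sigma_i$ has law $\pi_{i,m_i}$, where $m_i=(\sigma_{i-1}+\sigma_{i+1})/2$ and
\[
\pi_{i,m}(dx)=W_i(m)^{-1}e^{\beta X_i(x)-\kappa(x-m)^2}\lambda_i(dx).
\]
Every positive and negative moment of the normalizing constant $W_i(m)$ is bounded uniformly in $m$. For positive moments this is Minkowski's inequality. For negative moments, restrict the integral to $[m,m+1)$, which has $\lambda_i$-measure $1$, and use Jensen's inequality. The second part of the next lemma is a standard martingale estimate; compare \textbf{[6]}.

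\begin{lemma}
\begin{enumerate}
\item If $f(m,x)\in[0,1]$ is measurable and depends on the environment only through row $i$, then
\[
\E f(m_i,\sigma_i)\le C\sup_m\bigg(\E_X\int f(m,x)\pi_{i,m}(dx)\bigg)^{1/4}.
\]
\item For $0\le\theta\le1$ we have $\E_XZ_N^\theta\cdot\E_XZ_N^{-\theta}\le e^{C\theta^2N}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Integrating out $\sigma_i$ gives $Z_N=Z'\int W_i\,d\Pi$, where the number $Z'$ and the probability measure $\Pi$ depend only on the other rows. With $\bar f(m)=\int f(m,x)\pi_{i,m}(dx)$,
\[
\la f(m_i,\sigma_i)\ra=\frac{\int W_i\bar f\,d\Pi}{\int W_i\,d\Pi}.
\]
By the Cauchy-Schwarz and Jensen inequalities, the expectation of this over row $i$ is at most $\sup_m(\E_XW_i^{-2})^{1/2}\sup_m(\E_XW_i^2\bar f^2)^{1/2}$. Another use of Cauchy-Schwarz, with $\bar f^4\le\bar f$, proves $1.$

Let $\zeta=\log\int W_i\,d\Pi$. Given the other rows, $e^{|\zeta|}$ has mean at most $C$. Reveal the rows in order, and let $\Delta_i$ be the $i$th martingale difference of $\log Z_N$. It is also the $i$th martingale difference of $\zeta$, so $e^{|\Delta_i|}$ has mean at most $C$ given the earlier rows. Since $e^{\pm\theta x}\le1\pm\theta x+\theta^2e^{|x|}$, the conditional mean of $e^{\pm\theta\Delta_i}$ is at most $e^{C\theta^2}$. This proves $2.$
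\end{proof}

We now introduce coordinates. In both settings the weights of a row, indexed by $\Gamma$, can be written as
\[
\sum_{j\ge1}g_je_j(x),\qquad\text{where }\sum_je_j(x)^2=1
\]
and the $g_j$ are i.i.d.\ with density $e^{-V}$. In (A), the $e_j$ are the indicators of the points of $\Z$. In (B), the $g_j$ are standard normal and the $e_j$ are an orthonormal basis of the reproducing kernel Hilbert space of $R$. The series converges locally uniformly almost surely, and its sum determines the $g_j$ almost surely (Section 3.1 of \textbf{[1]}). We work on the linear space of sequences for which it converges locally uniformly.

Let $P$ be the product law of $g=(g_{i,j})_{0<i<N,\,j\ge1}$, and write $Y_i=\sum_jg_{i,j}e_j$. In both settings, stationarity gives
\[
\E_X\int f\big(x,X_i(x+\cdot)\big)\lambda_i(dx)=\int_\R\int f(x,Y_i)\,dP\,dx.
\]
Given one path $\sigma$, every other path is $\sigma+\eta$ with $\eta\in\Gamma^{N-1}$ and $\eta_0=\eta_N=0$. Hence $Z_N$ equals
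\[
Z(Y,\sigma)=\int_{\Gamma^{N-1}}\exp\Big(\beta\sum_iY_i(\eta_i)-Q(\sigma+\eta)\Big)d\eta.
\]
Applying the stationarity identity to each row, we obtain for $f\ge0$
\[
\E\big[Z_N^\theta f(Y,\sigma)\big]=\int_{\R^{N-1}}\int fh_\theta\,dP\,d\sigma,\qquad h_\theta=e^{\beta\sum_iY_i(0)-Q(\sigma)}Z(Y,\sigma)^{\theta-1}.\tag{2.3}
\]
For functions of $(Y,\sigma)$, we may therefore identify $\PP$ with the measure $h_0\,dP\,d\sigma$ on pairs $z=(g,\sigma)$. We give this space the possibly infinite distance
\[
d(z,z')^2=\sum_{i,j}(g_{i,j}-g'_{i,j})^2+N^{-1/2}\sum_i(\dot\sigma_i-\dot\sigma'_i)^2.
\]

\begin{lemma}
Let $F$ be a Borel function with median $M_F$ under $\PP$. If $F$ is $\Lambda$-Lipschitz for $d$ on a Borel set $\Omega$ with $\PP(\Omega)\ge3/4$, then for all $y>0$
\[
\PP\big(\Omega\cap\{|F-M_F|\ge\Lambda y\}\big)\le Ce^{-cy^2}.
\]
If $\PP(\Omega)=1$, the median may be replaced by the mean. In particular, for every nonempty set $I$ of rows, $H_I=\sum_{i\in I}X_i(\sigma_i)$ satisfies
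\[
\PP\big(|H_I-\E H_I|\ge y\sqrt{|I|}\big)\le Ce^{-cy^2},\qquad\|H_I-\E H_I\|_4\le C\sqrt{|I|}.\tag{2.4}
\]
\end{lemma}

\begin{proof}
Summation by parts gives $Q(\sigma+\eta)=Q(\sigma)+Q(\eta)-\kappa\sum_i\ddot\sigma_i\eta_i$. Therefore
\[
-\log h_\theta=\theta Q(\sigma)-\theta\beta\sum_iY_i(0)+(1-\theta)G,
\]
where
\[
G=\log\int_{\Gamma^{N-1}}\exp\Big(\beta\sum_i\big(Y_i(\eta_i)-Y_i(0)\big)+\kappa\sum_i\ddot\sigma_i\eta_i-Q(\eta)\Big)d\eta.\tag{2.5}
\]
For each $\eta$ the exponent is affine in $(g,\sigma)$, so $G$ is convex by H\"older's inequality. Take $\theta=N^{-1/2}$ and put $\nu=h_\theta\,dP\,d\sigma$. We claim that for Borel sets $A,B$,
\[
\nu(A)\nu(B)\le e^{-cd(A,B)^2}(\E_XZ_N^\theta)^2.\tag{2.6}
\]

By inner regularity we may take $A,B$ compact in the product topology. Define $Y^k$, $h^k_\theta$, $\nu^k$ and $d_k$ by omitting all terms with $j>k$. The function $\Phi=\sum_{i}\sum_{j\le k}V(g_{i,j})-\log h^k_\theta$ of finitely many variables satisfies
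\[
\Phi(z)+\Phi(z')-2\Phi\big(\tfrac{z+z'}2\big)\ge cd_k(z,z')^2.
\]
Apply Theorem 2.1 with $f_1,f_2$ the restrictions of $e^{-\Phi}$ to the projections of $A,B$. It gives $\nu^k(A)\nu^k(B)\le e^{-cd_k(A,B)^2}|\nu^k|^2$, where $|\nu^k|$ is the total mass. By compactness, $d_k(A,B)\uparrow d(A,B)$.

It remains to check that $\nu^k\to\nu$ in total variation. The variables $Y_i^k(x)$ converge to $Y_i(x)$, and each of their exponential moments under $P$ is bounded uniformly in $k$ and $x$. So $Z(Y^k,\sigma)\to Z(Y,\sigma)$ in $L^1(P)$ for each $\sigma$. Restrict the integral defining $Z(Y^k,\sigma)$ to $\sigma+\eta\in[0,1)^{N-1}$ and use Jensen's inequality. This shows that, for fixed $N$, $e^{Q(\sigma)}h^k_\theta$ is bounded in $L^2(P)$ uniformly in $k$ and $\sigma$. Hence $h_\theta^k\to h_\theta$ in $L^1(dP\,d\sigma)$, which proves (2.6).

By (2.3) and Cauchy-Schwarz, $\PP(A)^2\le\nu(A)\E_XZ_N^{-\theta}$. With Lemma 2.2 this gives $\PP(A)\PP(B)\le Ce^{-cd(A,B)^2}$. Now take $A=\Omega\cap\{F\le M_F\}$, which has probability at least $1/4$, and $B=\Omega\cap\{F\ge M_F+\Lambda y\}$. The lower tail is symmetric. If $\PP(\Omega)=1$, integrating the tail gives $|\E F-M_F|\le C\Lambda$. Finally, $H_I=\sum_{i\in I}Y_i(0)$ is $\sqrt{|I|}$-Lipschitz.
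\end{proof}

The next lemma transfers very unlikely events from a short polymer to a block of a long one. Put $b=4\log N$ and
\[
\Omega_N=\big\{|\ddot\sigma_i|\le b\text{ and }|Y_i(x)|\le b+|x|\text{ for all }0<i<N,\ x\in\Gamma\big\}.
\]
This set is convex in $(g,\sigma)$, and on it $\max_i|\sigma_i|\le N^3$.

\begin{lemma}
The complement of $\Omega_N$ is negligible. Moreover, there is a negligible event $\mathcal B$ such that for all $0\le r<t\le N$ with $t-r\ge2$ and all measurable $A$,
\[
\PP_N\big(\{D_{r,t}\in A\}\setminus\mathcal B\big)\le N^C\,\PP_{t-r}(D_{0,t-r}\in A).
\]
\end{lemma}

\begin{proof}
The supremum of $|X_i|$ over a unit interval has a subgaussian tail; in (B) this is Borell's inequality \textbf{[1]}. So the event
\[
\mathcal G=\{|X_i(x)|\le\log(N+|x|)\text{ for all }0<i<N,\ x\in\Gamma_i\}
\]
has negligible complement. Also $\E_X\pi_{i,m}(|x-m|>y)\le Ce^{-\kappa y^2/2}$, by the moment bounds on $W_i$ for $\kappa$ and $\kappa/2$. Since $|\ddot\sigma_i|=2|\sigma_i-m_i|$, Lemma 2.2 shows that $\max_i|\ddot\sigma_i|>b$ is negligible. Let $\mathcal B$ be the union of these two negligible events. Off $\mathcal B$ we have $|\sigma_i|\le N^3$ and $|Y_i(x)|\le\log(2N^3+|x|)\le b+|x|$, so $\Omega_N$ holds.

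On $\mathcal G$ we have $W_i(m)\ge e^{-\kappa}(N+|m|+1)^{-\beta}$. The density of $\pi_{i,m}$ is therefore at most $N^C$ on $[-N^3,N^3]$, uniformly in $m$. Since $\sigma_r$ and $\sigma_t$ are independent given $X$ and the rest of the path, their joint density under $\mu_{N,\beta}$ is at most $N^C$ on $[-N^3,N^3]^2$. So the probability in question is at most
\[
N^C\,\E_X\iint_{[-N^3,N^3]^2}\mu_{r,t}^{x,y}(D_{r,t}\in A)\,\lambda_r(dx)\lambda_t(dy).
\]
The measures $\lambda_r,\lambda_t$ are independent of the rows between them, and (2.2) completes the proof. If $r=0$ or $t=N$, the corresponding integral is omitted.
\end{proof}

We apply these lemmas to sums of conditional variances. Let $f_u(x)=(1-\cos ux)/u^2$ for $u\ne0$, and $f_0(x)=x^2/2$. Then $0\le f_u\le f_0$ and $|f_u'(x)|\le|x|$. For a partition $0=t_0<\dots<t_M=N$, let $\mathcal F$ be generated by $X$ and $\sigma_{t_0},\dots,\sigma_{t_M}$. Let $\sigma',\sigma''$ be conditionally independent copies of $\sigma$ given $\mathcal F$, and set
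\[
S_u=\sum_{k=0}^{M-1}\E\Big[f_u\big(H_{t_k,t_{k+1}}(\sigma')-H_{t_k,t_{k+1}}(\sigma'')\big)\,\Big|\,\mathcal F\Big].
\]
In particular $S_0=\Var(H\mid\mathcal F)$.

\begin{lemma}
If all gaps of the partition are at most $N^{1/100}$, then for every $u\in\R$ the event $|S_u-\E S_u|>N^{9/10}$ is negligible. Also $\|S_u\|_2\le CN$.
\end{lemma}

\begin{proof}
The second claim follows from $0\le S_u\le S_0$ and (2.4). For the first, put $\ell=N^{1/100}$ and consider one block. Sums below run over its interior rows. Given $X$ and $\sigma$, the difference $\eta=\sigma'-\sigma$ vanishes at the ends of the block and has density proportional to
\[
\exp\Big(\beta\sum_iY_i(\eta_i)+\kappa\sum_i\ddot\sigma_i\eta_i-Q(\eta)\Big),\tag{2.7}
\]
with $Q$ restricted to the block. The block energy of $\sigma'$ is $\sum_iY_i(\eta_i)$. So the corresponding term of $S_u$ is a function of the data of the block.

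Work on $\Omega_N$ and write $|\eta|=\sum_i|\eta_i|$. The two sums in (2.7) are bounded in absolute value by $Cb(\ell+|\eta|)$, while $Q(\eta)\ge c|\eta|^2/\ell^3$. The unit cube contributes at least $e^{-Cb\ell}$ to the normalizing constant. Thus the normalized density is at most $e^{-2|\eta|}$ when $|\eta|\ge Cb\ell^3$. Since $\int e^{-|\eta|}d\eta\le C^\ell$, the variable $T=b\ell+|\eta|$ has third moment at most $C(b\ell^3)^3$.

Now move along the segment joining $z,\tilde z\in\Omega_N$ in unit time, and put
\[
\delta=\sum_i\big(|g_i-\tilde g_i|_{\ell^2}+|\ddot\sigma_i-\ddot{\tilde\sigma}_i|\big).
\]
For fixed $\eta$, the block energy is bounded by $T$ and changes at rate at most $\delta$. The exponent in (2.7) changes at rate at most $CT\delta$. By the bounds on $f_u$ and $f_u'$, the term of $S_u$ changes at rate at most $C(b\ell^3)^3\delta$. The sum of $\delta$ over all blocks is at most $CN^{3/4}d(z,\tilde z)$, so $S_u$ is $Cb^3N^{0.84}$-Lipschitz on $\Omega_N$.

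By Lemmas 2.3 and 2.4, $S_u$ is within $N^{0.85}$ of its median off a negligible event. The $L^2$ bound allows us to replace the median by the mean.
\end{proof}

\subsection{Localization and Decorrelation}

\quad At $\beta=0$, two independent paths are typically at distance of order $\sqrt N$. The next lemma shows that for $\beta>0$ they are far closer. Its proof uses the tilt identity of \textbf{[19]} and a form of the integration by parts that relates energy to overlap in \textbf{[4]}.

\begin{lemma}
Let $\sigma,\sigma'$ be independent samples from $\mu_{N,\beta}$. If $w\ge C$ and $I\subset\{1,\dots,N-1\}$ is an interval with $|I|\ge w^2$, then
\[
\frac1{|I|}\sum_{i\in I}\PP\big(|\sigma_i-\sigma_i'|>w\big)\le Cw^{-1/3}\log N.
\]
\end{lemma}

\begin{proof}
Write $\eta=\sigma'-\sigma$. We first show that for a polymer of any length $n$,
\[
\E_n\eta_i^2\le Cn.\tag{2.8}
\]
Let $\chi$ vanish at $0$ and $n$, with $\kappa\ddot\chi$ equal to $-1$ at $i$ and $0$ elsewhere. Then $\chi_i=i(n-i)/(\kappa n)$ and $y\sigma_i-Q(\sigma)=-Q(\sigma-y\chi)+y^2\chi_i/2$. Translating the rows by $y\chi$ gives $\E_X\log\la e^{y\sigma_i}\ra=y^2\chi_i/2$, and hence $\E_X\log\la e^{y\eta_i}\ra=y^2\chi_i$. The variable $y^{-2}\log\la e^{y\eta_i}\ra$ is nonnegative and tends to $\la\eta_i^2\ra/2$ as $y\to0$. Fatou's lemma gives (2.8).

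Next, let $\psi=\sum_j\psi_je_j$ be a finite sum, put $\|\psi\|^2=\sum_j\psi_j^2$, and define
\[
\Xi_i=\sum_j\psi_jV'(g_{i,j}).
\]
The density of $\PP$ with respect to $dP\,d\sigma$ is $e^{-G}$. By (2.5), $\partial G/\partial g_{i,j}$ is the conditional mean of $\beta(e_j(\eta_i)-e_j(0))$ given $(g,\sigma)$, and in particular is bounded. Integration by parts in $g_{i,j}$ gives, for a polymer of any length,
\[
\E\,\Xi_i=\beta\,\E\big[\psi(0)-\psi(\eta_i)\big].\tag{2.9}
\]
The point of (2.9) is that $\Xi_i$ depends only on $Y_i$, whereas the law of $\eta_i$ involves the entire polymer.

Consider $n$ consecutive rows $r+1,\dots,r+n$. The sum of $\Xi_i$ over these rows is a function of $D_{r,r+n+1}$ and is $C\|\psi\|\sqrt n$-Lipschitz. By Lemma 2.3, under $\PP_{n+1}$ this function is within $\|\psi\|\sqrt n\log N$ of its $\PP_{n+1}$-mean, except with probability $Ce^{-c\log^2N}$. By Lemma 2.4, under $\PP_N$ it lies in the same interval off a negligible event. By Lemma 2.3 it is also concentrated about its $\PP_N$-mean. The two means thus differ by at most $C\|\psi\|\sqrt n\log N$. Since $\beta$ is bounded below, (2.9) gives
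\[
\sum_{i=r+1}^{r+n}\E_N\big[\psi(0)-\psi(\eta_i)\big]\le\sum_{i=1}^n\E_{n+1}\big[\psi(0)-\psi(\eta_i)\big]+C\|\psi\|\sqrt n\log N.\tag{2.10}
\]
As $\sup_x|\psi(x)|\le\|\psi\|$, this extends to infinite sums with $\|\psi\|<\infty$.

For large $w$ there is such a $\psi$ with
\[
\psi(0)=1,\quad0\le1-\psi(x)\le\frac{Cx^2}{w^2},\quad\psi(x)\le\frac12\text{ for }|x|\ge w,\quad\|\psi\|^2\le Cw.
\]
Indeed, let $\varphi(x)=e^{-x^2/w^2}$. In (A) take $\psi=\varphi$. In (B) take $\psi=(R*\varphi)/(R*\varphi)(0)$. The function $R*\varphi$ is even and positive definite, its second derivative is bounded by $C/w^2$, and $\|R*\varphi\|^2=\int\varphi\,(R*\varphi)\le Cw$. Also $(R*\varphi)(wx)\to e^{-x^2}\int R$ uniformly as $w\to\infty$. The four properties follow.

By (2.8) and (2.10),
\[
\frac1n\sum_{i=r+1}^{r+n}\PP_N(|\eta_i|>w)\le C\Big(\frac n{w^2}+\sqrt{\frac wn}\log N\Big).
\]
Take $n=\lceil w^{5/3}\rceil$ and cover $I$ by at most $2|I|/n$ subintervals of $n$ rows.
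\end{proof}

We can now prove the main estimate: revealing one point of the path says little about the energy.

\begin{lemma}
If $0\le r<s<t\le N$ and $t-r\ge N^{1/200}$, then
\[
\big\|\la H_{r,t}\mid\sigma_r,\sigma_s,\sigma_t\ra-\la H_{r,t}\mid\sigma_r,\sigma_t\ra\big\|_2^2\le C(t-r)N^{-c}.
\]
\end{lemma}

\begin{proof}
Set $w=\lceil N^{1/10000}\rceil$, $L=w^{20}$ and $K=40000$. Write
\[
\Delta F=\la F\mid\sigma_r,\sigma_s,\sigma_t\ra-\la F\mid\sigma_r,\sigma_t\ra,
\]
so that $\|\Delta F\|_q\le2\|F-\E F\|_q$. Split $H_{r,t}=H^-+H^0+H^+$. Here $H^0$ contains the rows within distance $(K+1)L$ of $s$, and $H^-$ and $H^+$ contain the earlier and later rows. By (2.4), $\|\Delta H^0\|_2^2\le CN^{1/500}$, which is small enough. By time reversal it suffices to treat $H^+$, and we may assume that it contains at least one row.

\emph{Step 1: two close paths.} Let $\sigma'$ be a conditionally independent copy of $\sigma$ given $X,\sigma_r,\sigma_t$. Given $X$, each of these paths has law $\mu_{N,\beta}$. Compare both with a third, independent sample, and apply Lemma 2.6 to $I=\{s+1,\dots,s+(K+1)L\}$. Averaging over $\tau_0\in\{s+1,\dots,s+L\}$, we find deterministic times $\tau_k=\tau_0+kL$, $0\le k\le K$, such that $x_k=\sigma_{\tau_k}$ and $x_k'=\sigma'_{\tau_k}$ satisfy
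\[
\PP\Big(\max_k|x_k-x_k'|>2w\Big)\le Cw^{-1/3}\log N.\tag{2.11}
\]
Under $\PP_{2L}$, the midpoint $\sigma_L$ is symmetric and $CL^{3/4}$-Lipschitz; this is the exponent $3/4$ of \textbf{[18]}. Here $L^{3/4}=w^{15}$. The second difference $x_{k+1}-2x_k+x_{k-1}$ is the same function of $D_{\tau_{k-1},\tau_{k+1}}$ as $-2\sigma_L$ is of $D_{0,2L}$. So by Lemmas 2.3 and 2.4, off a negligible event,
\[
|x_0|,|x_1|\le N^3,\qquad|x_{k+1}-2x_k+x_{k-1}|\le w^{16}\quad(0<k<K).\tag{2.12}
\]

\emph{Step 2: a place to switch.} For $0\le k<K$ define
\[
\rho_k(x,x';y,y')=\log\frac{Z_{\tau_k,\tau_{k+1}}(x,y)\,Z_{\tau_k,\tau_{k+1}}(x',y')}{Z_{\tau_k,\tau_{k+1}}(x,y')\,Z_{\tau_k,\tau_{k+1}}(x',y)}.
\]
The kernel $e^{-\kappa(x-y)^2/2}$ has nonnegative ordered $2\times2$ minors. By the Cauchy-Binet formula, so does $Z_{\tau_k,\tau_{k+1}}$. Thus $\rho_k\ge0$ when $x\le x'$ and $y\le y'$. As a function of the rectangle $[x,x']\times[y,y']$, $\rho_k$ is additive, and hence increasing under inclusion. By (2.1), its mean is $\kappa(x'-x)(y'-y)/L$.

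Call $(a,a')\in\Z^2$ \emph{bad at $k$} if $\rho_k>1/w$ for the rectangle
\[
[(a-3)w,(a+3)w]\times[(a'-3)w,(a'+3)w].
\]
By Markov's inequality this has probability at most $36\kappa w^{-17}$. Such events for different $k$ depend on disjoint sets of rows. Under (2.12), the sequence $a_k=\lfloor x_k/w\rfloor$ belongs to a deterministic set of at most $9N^6(3w^{15})^K$ sequences. The probability that one of these sequences has $(a_k,a_{k+1})$ bad at every $k$ is at most
\[
9N^6(108\kappa w^{-2})^K\le CN^{-2}.
\]
Put $\xi_k=\rho_k(x_k,x_k';x_{k+1},x'_{k+1})$. If $\max_k|x_k-x_k'|\le2w$ and $(a_k,a_{k+1})$ is not bad at $k$, monotonicity gives $|\xi_k|\le1/w$. With (2.11), this shows that the event $\mathcal E=\{|\xi_k|>1/w\text{ for all }k\}$ satisfies
\[
\PP(\mathcal E)\le CN^{-c}.\tag{2.13}
\]

\emph{Step 3: switching.} Let $A=\Delta H^+$ and $B=H^+-\E H^+$, and let $A',B'$ be their values at $\sigma'$. Since $A$ has mean zero given $X,\sigma_r,\sigma_t$,
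\[
\|A\|_2^2=\E AB=\tfrac12\E(A-A')(B-B').
\]
Fix $X,\sigma_r,\sigma_t$. Then $A$ depends on the path before $\tau_0$, and $B$ on the path after $\tau_K$. Given also all the $x_k$ and $x_k'$, the variables $A,A',B,B'$ are independent, with means of the form $\bar A(x_0),\bar A(x_0'),\bar B(x_K),\bar B(x_K')$. Hence $\|A\|_2^2=\frac12\E T$, where
\[
T=\big(\bar A(x_0)-\bar A(x_0')\big)\big(\bar B(x_K)-\bar B(x_K')\big).
\]
By (2.4) and Jensen's inequality, $\|T\|_2\le C(t-r)$.

Let $\mathcal E_k$ be the event that $k$ is the first index with $|\xi_k|\le1/w$. Exchange $x_j$ and $x_j'$ for all $j>k$. This involution preserves the reference measure $\prod_j\lambda_{\tau_j}(dx_j)\lambda_{\tau_j}(dx'_j)$ and multiplies the conditional density of $(x_j,x_j')_j$ by $e^{-\xi_k}$. It changes the signs of $T$ and $\xi_k$ and leaves the other $\xi_j$ unchanged. In particular it preserves $\mathcal E_k$. Therefore $\E[T;\mathcal E_k]=-\E[Te^{-\xi_k};\mathcal E_k]$, and
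\[
\big|\E[T;\mathcal E_k]\big|=\tfrac12\big|\E[T(1-e^{-\xi_k});\mathcal E_k]\big|\le w^{-1}\E\big[|T|;\mathcal E_k\big].
\]
Summing over $k$ and using (2.13),
\[
|\E T|\le\big(w^{-1}+\PP(\mathcal E)^{1/2}\big)\|T\|_2\le C(t-r)N^{-c}.\qedhere
\]
\end{proof}

\subsection{Convergence Conditions}

\quad Two more facts reduce the main results to limit theorems for independent summands. The first is that conditioning on a suitable partition leaves almost all of the variance, and that what it leaves is almost deterministic. Call a partition of $[0,N]$ \emph{admissible} if all its gaps lie in $[N^{1/200},N^{1/100}]$. Put $v_N=\E_X\Var_\mu H$.

\begin{lemma}
For an admissible partition,
\[
\big\|\E[H\mid\mathcal F]-\la H\ra\big\|_2^2\le CN^{1-c}.\tag{2.14}
\]
Moreover $|S_0-v_N|\le CN^{1-c}$ off a negligible event, and $\E|S_0-v_N|\le CN^{1-c}$.
\end{lemma}

\begin{proof}
Let the $k$th partition consist of $N$ and those $t_j$ with $2^k$ dividing $j$. Let $\mathcal F_k$ be generated by $X$ and the path at these times. Then $\mathcal F_0=\mathcal F$, and $\mathcal F_k$ is generated by $X$ alone once $2^k\ge N$.

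Each block of partition $k+1$ has at most one point of partition $k$ in its interior. By the Markov property, $\E[H\mid\mathcal F_k]-\E[H\mid\mathcal F_{k+1}]$ is a sum of terms of the form in Lemma 2.7, one for each block that has such a point. These terms are independent and centered given $\mathcal F_{k+1}$. The lengths of the blocks add up to $N$, so the second moment of the sum is at most $CN^{1-c}$. There are $O(\log N)$ such differences and they are orthogonal. This proves (2.14) with a smaller $c$.

The left side of (2.14) equals $v_N-\E S_0$, so the other claims follow from Lemma 2.5.
\end{proof}

The second fact excludes a degenerate limit and controls the characteristic function away from the origin.

\begin{lemma}
We have $v_N\ge cN$. For each $U>0$ there is $c_U>0$ such that for all large $N$ and all $|u|\le U$,
\[
\E_X\big|\la e^{\imath uH}\ra\big|\le e^{-c_Uu^2N}+N^{-1}.
\]
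\end{lemma}

\begin{proof}
Use the partition consisting of the even times and $N$. Then $S_u$ is the sum of $q_i(m_i,u)$ over odd $i<N$, where
\[
q_i(m,u)=\iint f_u\big(X_i(x)-X_i(x')\big)\pi_{i,m}(dx)\pi_{i,m}(dx').
\]
The law of $q_i(m,u)$ does not depend on $i$ or $m$. The difference of the weights at two distinct sites has no atoms. In (B) this holds because $R(x)=1$ for some $x\ne0$ would make $R$ periodic. Since $f_u$ has countably many zeros, Fubini's theorem gives $q_i(0,u)>0$ almost surely for each $(u,\beta)$.

Also, $q_i(0,u)$ is almost surely continuous in $(u,\beta)$. By compactness, the probability of $q_i(0,u)\le\epsilon$ tends to $0$ with $\epsilon$, uniformly on $[-U,U]\times J$. By Lemma 2.2, the same holds for $q_i(m_i,u)$ under $\PP$, uniformly in $i$ and $N$. Hence $\E S_u\ge4c_UN$ for some $c_U>0$. In particular $v_N\ge\E S_0\ge cN$.

Given $\mathcal F$, the weights $X_i(\sigma_i)$ with $i$ odd are independent. The squared modulus of the characteristic function of the $i$th is $1-u^2q_i(m_i,u)$. So $|\la e^{\imath uH}\ra|\le\la e^{-u^2S_u/2}\ra$. By Lemma 2.5, $S_u\ge2c_UN$ off a negligible event.
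\end{proof}

\section{Proofs of Main Results}

\quad We begin with the free energy, since it supplies the variance in the other results.

\begin{proof}[Proof of Theorem 1.3]
Let $p_N=N^{-1}\E_X\log Z_N$. Restrict the path to $\sigma_n\in[0,1)$ and apply Jensen's inequality and (2.1). This gives
\[
\E_X\log Z_{n+m}\ge\E_X\log Z_n+\E_X\log Z_m-C.
\]
Also $\E_XZ_N\le C^N$. So $p_N$ converges pointwise to a finite limit $p$, by Fekete's lemma.

The first three derivatives of $\log Z_N$ in $\beta$ are the mean, variance and third central moment of $H$ under $\mu_{N,\beta}$. By (2.4) and Fubini's theorem, $p_N'=\E H/N$ and $p_N''=v_N/N$, and $p_N''$ is $C\sqrt N$-Lipschitz on $J$.

Take a partition of $[0,N]$ with gaps in $[(2N)^{1/200},N^{1/100}]$. Repeating it gives an admissible partition of $[0,2N]$, for which $S_0=S'+S''$. Here $S'$ and $S''$ are the function $S_0$ of the first partition, evaluated at $D_{0,N}$ and $D_{N,2N}$. By Lemmas 2.8 and 2.4, under $\PP_{2N}$ both are within $CN^{1-c}$ of $v_N$ off a negligible event. By Lemma 2.8, their sum is within $CN^{1-c}$ of $v_{2N}$ off a negligible event. Hence $|v_{2N}-2v_N|\le CN^{1-c}$, that is,
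\[
\sup_J|p_{2N}''-p_N''|\le CN^{-c}.
\]
So $p''_{2^kN}$ converges uniformly on $J$ as $k\to\infty$. Since $p_{2^kN}\to p$, Taylor's formula shows that $p$ is $C^2$ and that the first two derivatives converge to those of $p$. Summing the last display over the doublings,
\[
\sup_J|v_N/N-p''|\le CN^{-c}.\tag{3.1}
\]
We define $v=p''$. It is positive by Lemma 2.9. For all large $N$ we have
\[
|p''(\beta)-p''(\beta')|\le CN^{-c}+C\sqrt N|\beta-\beta'|,
\]
and taking $N$ of order $|\beta-\beta'|^{-1}$ proves H\"older continuity.

For an admissible partition, $\Var_\mu H=\la S_0\ra+\big\la(\E[H\mid\mathcal F]-\la H\ra)^2\big\ra$. The bound on the variance thus follows from Lemma 2.8 and (3.1).

For the mean, write $H_{0,2N}=H_{0,N}+Y_N(0)+H_{N,2N}$. By (2.4) and Lemma 2.4, off a negligible event the outer terms are within $\sqrt N\log N$ of $\E_NH$, the middle term is $O(\log N)$, and the total is within $\sqrt N\log N$ of $\E_{2N}H$. So $|p_{2N}'-p_N'|\le CN^{-1/2}\log N$. Summing over the doublings gives the same bound for $|p_N'-p'|$. Finally, $\E_X|\la H\ra-\E H|\le C\sqrt N$ by (2.4).
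\end{proof}

For the central limit theorem we use the following Berry-Esseen bound \textbf{[11]}. If $\zeta_k$ are independent centered variables with total variance $S>0$, then
\[
d_W\Big(\mathcal L\big(\textstyle\sum_k\zeta_k\big),\mathcal N(0,S)\Big)\le S^{-1}\sum_k\E|\zeta_k|^3.\tag{3.2}
\]

\begin{proof}[Proof of Theorem 1.2]
Fix an admissible partition and put
\[
\zeta_k=H_{t_k,t_{k+1}}-\E[H_{t_k,t_{k+1}}\mid\mathcal F].
\]
Given $\mathcal F$, these variables are independent and centered, with total variance $S_0$ and sum $H-\E[H\mid\mathcal F]$. By the triangle inequality and the convexity of $d_W$,
\begin{align*}
\sqrt N\,\E_Xd_W\big(\mu_X,\mathcal N(0,v)\big)\le{}&\E\big|\E[H\mid\mathcal F]-\la H\ra\big|+\E\big|\sqrt{S_0}-\sqrt{Nv}\big|\\
&+\E\,d_W\Big(\mathcal L\big(\textstyle\sum_k\zeta_k\mid\mathcal F\big),\mathcal N(0,S_0)\Big).
\end{align*}
The first two terms are at most $CN^{1/2-c}$, by Lemma 2.8 and (3.1). For the third, the event $S_0<Nv/2$ is negligible, and on it the distance is at most $2\sqrt{S_0}\le C\sqrt N$. By (3.2) and (2.4), the complementary event contributes at most
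\[
\frac CN\sum_k\E|\zeta_k|^3\le\frac CN\sum_k(t_{k+1}-t_k)^{3/2}\le CN^{1/200}.
\]
Dividing by $\sqrt N$ gives the result.
\end{proof}

The local theorem follows by Stone's method \textbf{[20]}. We use the Selberg functions \textbf{[21]}: for each bounded interval $I$ and $\epsilon>0$, there are continuous integrable functions $h_-\le\mathbf 1_I\le h_+$ with compactly supported Fourier transforms and $\int(h_+-h_-)<\epsilon$.

\begin{proof}[Proof of Theorem 1.4 \& Corollary 1.5]
Let $\phi_N(u)=\la e^{\imath u(H-\la H\ra)}\ra$. By Theorem 1.2, $\E_X|\phi_N(z/\sqrt N)-e^{-vz^2/2}|\to0$ for each $z$. Substitute $u=z/\sqrt N$, and use bounded convergence on bounded sets of $z$ and Lemma 2.9 elsewhere. This gives, for each $U$,
\[
\sqrt N\,\E_X\int_{-U}^U\big|\phi_N(u)-e^{-Nvu^2/2}\big|\,du\to0.
\]
Let $h$ be continuous and integrable, with Fourier transform supported in $[-U,U]$. By Fourier inversion,
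\[
\E_X\sup_y\bigg|\sqrt N\la h(H-y)\ra-\int h(x)\gamma_\beta\bigg(\frac{x+y-\la H\ra}{\sqrt N}\bigg)dx\bigg|\to0.
\]
Since $\gamma_\beta$ is bounded and uniformly continuous, the integral equals $\gamma_\beta\big((y-\la H\ra)/\sqrt N\big)\int h+o(1)$, uniformly in $y$ and $X$. Apply this to $h_\pm$ with $I=[0,a)$ and let $\epsilon\to0$. This proves Theorem 1.4.

For the corollary, the definition of the polymer measure gives
\[
\frac{Z_N(0)e^{\beta y}}{Z_N(\beta)}\,\mu_{N,0}(H\ge y)=\big\la e^{-\beta(H-y)}\mathbf 1_{H\ge y}\big\ra.
\]
The right side lies between $e^{-\beta a}\Sigma$ and $\Sigma$, where
\[
\Sigma=\sum_{k\ge0}e^{-\beta ka}\mu_{N,\beta}\big(H\in[y+ka,y+(k+1)a)\big).
\]
Theorem 1.4 is uniform in the position of the interval, and the coefficients are summable. Hence $\sqrt N\,\Sigma$ differs from $\frac a{1-e^{-\beta a}}\gamma_\beta\big((y-\la H\ra)/\sqrt N\big)$ by an error whose supremum over $y$ tends to $0$ in mean. Letting $a\to0$ completes the proof.
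\end{proof}

\end{document}
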